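# Map Foldings and the Longest Runs of Lemke's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Cottle showed that on the exponential examples of Murty and Fathi, Lemke's algorithm lists the complementary bases in binary Gray code order. We treat all nondegenerate runs that visit every basis of a P-matrix problem of order $n$. Each such run lists the vertices of the $n$-cube as a folding of the $2\times\cdots\times2$ map. Conversely, every folding built by repeated cyclic shifts and reflections is produced by a positive definite (not necessarily symmetric) matrix. A decomposition theorem for foldings then shows that the number of pivot sequences of such runs is $(\kappa+o(1))\,n!\,2^{n(n-1)/2}$ for a finite constant $\kappa\ge 5/32$.

## 1. Introduction.

The linear complementarity problem $(q,M)$ of order $n$ asks for vectors $w,z$ with

$$w-Mz=q,\qquad w\ge0,\quad z\ge0,\qquad z^Tw=0.$$

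When $M$ is a P-matrix, the parametric form of Lemke's algorithm [9] solves a nondegenerate problem in at most $2^n-1$ pivots. Murty [11] attained this bound with a triangular matrix, and Fathi [4] did so with a symmetric one. Cottle [3] proved that both examples follow the same hamiltonian path on the $n$-cube, that of the reflected Gray code. He went on to ask which paths can arise from P-matrices.

Our purpose is to study this question for the hamiltonian paths followed by nondegenerate runs of Lemke's algorithm. We obtain three results.

1. For every P-matrix, such a path is a *folding*: if its vertices are placed around a circle in the order visited, no two parallel edges of the cube cross. Foldings have a recursive structure that extends the one Cottle found.
2. The Gray code arises by repeatedly appending to a list its mirror image. If an arbitrary cyclic shift is allowed at every stage, the resulting code, read from the origin, is still produced by a positive definite matrix.
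3. These necessary and sufficient conditions coincide for $n\le4$. For all $n$, the numbers of paths satisfying them differ by at most a constant factor. The number of paths that occur is asymptotic to $\kappa\, n!\,2^{n(n-1)/2}$, where $5/32\le\kappa<\infty$.

By comparison, relabelling the examples of Murty and Fathi yields $n!$ paths, and the sign-pattern method of [6] gives the upper bound $2^{O(n^3)}$. We do not determine $\kappa$, nor do we decide whether every folding occurs when $n\ge5$.

Section 2 fixes notation. Section 3 is combinatorial and ends with the decomposition theorem. Section 4 proves the first two results, and Section 5 the third. Section 6 discusses related work.

## 2. Notation and background.

Let $[n]=\{1,\dots,n\}$ and $Q_n=\{0,1\}^n$. The neighbour of $x\in Q_n$ in *direction* $j$ is written $x\oplus j$. For $J\subseteq[n]$, a *$J$-face* is obtained by fixing the coordinates outside $J$. We abbreviate $K\cup\{j\}$ to $K+j$.

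The complementary cone $\operatorname{cone}(x)$ is generated by the columns $I_{\cdot j}$ with $x_j=0$ and $-M_{\cdot j}$ with $x_j=1$. Let P be the class of matrices with positive principal minors. Let PD be the subclass with $z^TMz>0$ for all $z\ne0$; symmetry is not required. We use three standard facts about $M\in\mathrm P$.

- Every problem $(q,M)$ has exactly one solution [12]. Hence an interior point of one complementary cone lies in no other, and the solution depends continuously on $q$.
- If $z\neq0$, then $z_i(Mz)_i>0$ for some $i$ [5].
- Principal submatrices and principal pivotal transforms of $M$ belong to P [13]. The corresponding statement holds for PD, since pivoting preserves $z^Tw$. A principal pivot merely relabels the cube by a translation.

We say that $M$ *realizes* an ordering $v_0,\dots,v_{2^n-1}$ of $Q_n$ if some line segment meets the interiors of the cones $\operatorname{cone}(v_m)$ in that order.

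Lemke's algorithm with covering vector $d>0$ follows the cones containing $q+\theta d$ as $\theta$ decreases to $0$. These are the cones along the segment from $d$ to $q$. Call a run *full* if this segment meets the interior of every cone. Full runs are the nondegenerate runs with $2^n-1$ pivots.

The basis sequences of full runs are exactly the realized orderings with $v_0=0$. Indeed, given such an ordering, choose $d$ and $q$ on its segment, interior to the first and last cones. No ties occur, because a point at which two basic variables vanish would lie in four nonoverlapping intervals of positive length. Replacing $(q,M)$ by $(Dq,DMD)$, with $D=\operatorname{diag}(d)^{-1}$, turns $d$ into $e=(1,\dots,1)^T$.

Now place the vertices of $Q_n$ on an oriented circle and draw the edges as chords. Two disjoint vertex sets *cross* if two points of one alternate around the circle with two points of the other.

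**Definition.** A *folding* is a cyclic order of $Q_n$ in which no two edges of the same direction cross.

These are Lunnon's foldings of the $2\times\cdots\times2$ map [10], taken up to cyclic shift. A folding induces a folding on every face. Noncrossing chords between two disjoint arcs are nested, so we have the mirror property:

$$\text{if } X \text{ and } X\oplus j \text{ lie in disjoint arcs, then } x\mapsto x\oplus j \text{ reverses the order along these arcs.}\tag{1}$$

A direction $k$ is *reflecting* if each of the facets $x_k=0$ and $x_k=1$ occupies an arc. By (1), the folding then consists of a list $L$ of one facet, followed by $L\oplus k$ in reverse order. Conversely, this *doubling* yields a folding whenever $L$ is a folding of the facet, read from any starting point.

A folding is *simple* if every face of positive dimension has a reflecting direction. Doubling preserves simplicity. Hence the simple foldings are exactly those obtained from a point by repeated cyclic shifts and doublings. The Gray code is the case in which no shifts are made.

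## 3. Properties of foldings.

Fix a folding of $Q_n$. A *step* is the passage from a vertex to the next one on the circle.

**Proposition 1.** Every step is an edge of the cube.

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $y$ follow $x$. If they agree in some coordinate, apply the inductive hypothesis to a facet containing both.

Otherwise they are antipodal. The predecessor of $x$ is then not antipodal to $x$, so it equals $x\oplus i$ for some $i$. The vertices $x\oplus i$ and $y$ are consecutive in a facet, hence adjacent, and so $n=2$. But in the cyclic order $x\oplus i,\,x,\,y,\,y\oplus i$, the two edges of the other direction cross. □

For the rest of this section let $n\ge3$. Call $H\subseteq[n]$ *noncrossing* if no two $H$-faces cross. Sets of size at most one are noncrossing. Given a noncrossing set $H\ne[n]$, put $C=[n]\setminus H$ and colour the steps as follows.

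If $|H|\le1$, colour them alternately *even* and *odd*.

If $|H|\ge2$, let $x^+$ and $x^-$ be the successor and predecessor of $x$ within its $H$-face. By (1),

$$(x\oplus j)^{\pm}=x^{\mp}\oplus j\qquad(j\in C).\tag{2}$$

Thus the cyclic orders of all $H$-faces project to the same undirected hamiltonian cycle $\Gamma$ on $\{0,1\}^H$. The colour of the step leaving $x$ is the edge of $\Gamma$ to which $\{x,x^+\}$ projects. The step entering $x$ then has the colour given by $\{x^-,x\}$. This is clear if its direction lies in $H$, and it follows from (2) otherwise.

Both colourings have the following property.

> **(3)** Let $J=H\neq\emptyset$, or let $J=\{j\}$ with $j\in C$. If $y$ is the successor of $x$ within its $J$-face, then the step leaving $x$ and the step entering $y$ have the same colour.

For the first colouring, this holds because a walk between neighbours has odd length. For the second, it follows from the preceding paragraph.

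Divide the colours arbitrarily into two classes, and speak accordingly of $A$-steps and $B$-steps. Let $V_K$ be the space of real functions on $Q_n$ that depend only on the coordinates in $K$. Let $U_A$ consist of the functions in $V_C$ that are unchanged across every $A$-step, and define $U_B$ likewise. Then $U_A\cap U_B$ contains only constants. Call $K$ *admissible* if $K\subseteq C$ and $K\ne[n]$.

**Proposition 2.** If $K$ is admissible, then $V_K=(V_K\cap U_A)+(V_K\cap U_B)$.

*Proof.* Let $f\in V_K$. Let $\sigma(x,y)$ be the sum of the increments of $f$ over the $B$-steps on the arc from $x$ to $y$. Take a set $J$ as in (3) that is disjoint from $K$. We claim that $\sigma(x,y)=0$ whenever $y$ is the successor of $x$ within its $J$-face.

We use induction on the length of the arc. Since $f(x)=f(y)$, the claim holds for a single step. Since $J$ is noncrossing, the interior of a longer arc is a union of $J$-faces. It therefore splits into consecutive blocks $[y_1,y_1'],\dots,[y_r,y_r']$, where $y_i$ and $y_i'$ are the first and last vertices of one $J$-face. Each block contributes zero by induction. The remaining steps are

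$$x\to y_1,\quad y_1'\to y_2,\quad\dots,\quad y_r'\to y .$$

They all have the same colour by (3), because $y_i$ is the successor of $y_i'$ within its face. Their increments sum to zero, because $f(y_i)=f(y_i')$ and $f(x)=f(y)$. This proves the claim.

The sets $J$ in question cover the nonempty set $[n]\setminus K$. Going around one $J$-face shows that the sum over the whole circle is zero. The function $g(v)=\sigma(0,v)$ therefore lies in $V_K\cap U_A$, and $f-g$ lies in $V_K\cap U_B$. □

Say that $i$ *dominates* $j\ne i$ if $x_j$ has the same value at all steps of direction $i$.

**Proposition 3.** All steps of a given direction in $C$ have the same colour. The directions in $C$ can be listed so that each dominates every earlier direction of a different colour.

*Proof.* Apply Proposition 2 to $f=x_i$. One of the two summands is a nonconstant function of $x_i$, so the corresponding class contains no step of direction $i$. As the division of the colours was arbitrary, the first assertion follows.

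Let $i$ and $j$ have different colours, and put these colours in different classes. Suppose neither direction dominates the other. Then Proposition 2 writes $x_ix_j$ as a function of $x_i$ plus a function of $x_j$, which is impossible.

Finally, suppose the domination relation has a directed cycle. Choose a vertex at which each coordinate of the cycle has the value that forbids a step in the direction dominating it. Starting there, none of these coordinates can ever change, contrary to Proposition 1. So the relation is acyclic, and the required list exists. □

From now on, $A$ and $B$ also denote the sets of directions in $C$ that belong to the two classes. Put

$$\Delta_if=f|_{x_i=1}-f|_{x_i=0},\qquad \Delta_K=\prod_{i\in K}\Delta_i,\qquad x^K=\prod_{i\in K}x_i .$$

For nonempty $K\subseteq C$ we have

$$f\in U_A,\quad g\in U_B,\quad \Delta_Kf=\Delta_Kg\quad\Longrightarrow\quad\Delta_Kf=0.\tag{4}$$

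To see this, note that $f-g$ is a combination of monomials $x^L$ with $L\subseteq C$ and $L\not\supseteq K$. Split each of them by Proposition 2. The sum of the parts in $U_A$ is annihilated by $\Delta_K$, and it differs from $f$ by a constant.

A nonempty admissible set $K$ has *type $A$* if some $f\in V_K\cap U_A$ has $\Delta_Kf\ne0$. Type $B$ is defined likewise. Proposition 2 and (4) show that $K$ has exactly one type. A nonempty admissible subset of $A$ has type $B$, as its monomial shows. An admissible disjoint union of sets of one type has that type, as products show. We also note:

> **(5)** Let $m\in A$ and $K\subseteq B$, with $K+m$ admissible and not of type $A$. Then steps of direction $m$ occur at every assignment of the coordinates in $K$.

Indeed, if some assignment were missed, its indicator function times $x_m$ would show that $K+m$ has type $A$.

**Proposition 4.** Let $j,j'\in A$ be distinct. Let $K\subseteq B$ be nonempty, and suppose every member of $K$ dominates both $j$ and $j'$. Then $K+j$ and $K+j'$ are not both of type $A$.

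*Proof.* For $p\in\{0,1\}^2$, let $K_p$ be the set of directions in $K$ whose steps occur at $(x_j,x_{j'})=p$. Let $\delta_p$ be the indicator function of this condition. For nonempty $L\subseteq K$, call $p$ *free for $L$* if some $g\in V_L$ with $\Delta_Lg\ne0$ is unchanged across all steps with directions in $K_p$. In that case $\delta_pg\in U_B$. We first show:

$$\text{if } L+j \text{ and } L+j' \text{ have type } A, \text{ then at most one point is free for } L.\tag{6}$$

Using $x^L$ and the two functions that certify the types, we obtain every affine function of $(x_j,x_{j'})$ as $\Delta_Lf$ with $f\in U_A$. Two free points $p,p'$ would give every combination of $\delta_p$ and $\delta_{p'}$ as $\Delta_Lg$ with $g\in U_B$. These are subspaces of dimensions three and two in a space of dimension four. They meet nontrivially, contrary to (4). This proves (6).

Suppose now that $K+j$ and $K+j'$ have type $A$. By (6), some two antipodal points $p,\bar p$ are both not free for $K$. The set $L=K_p\cup K_{\bar p}$ is nonempty, since otherwise $x^K$ would make them free. Neither point is free for $L$, since multiplying by $x^{K\setminus L}$ would make it free for $K$.

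Let $g\in V_{L+j}\cap U_B$. One of its restrictions to $x_j=0$ and $x_j=1$, regarded as a member of $V_L$, is unchanged across the steps with directions in $K_p$. The other is unchanged across those with directions in $K_{\bar p}$. Both are therefore annihilated by $\Delta_L$, so $\Delta_{L+j}g=0$. Thus $L+j$ has type $A$, and by the same argument so does $L+j'$. But $x^L$ makes both remaining points of $\{0,1\}^2$ free for $L$. This contradicts (6). □

The next proposition enlarges a noncrossing set.

**Proposition 5.** Suppose $H\ne\emptyset$. Let $D$ be the set of directions in $A$ whose steps occur at every assignment of the coordinates in $B$. Then $H\cup D$ is noncrossing.

*Proof.* We first show that every $f\in U_A$ is independent of $x_m$ for each $m\in D$. If not, let $x^K$ be a monomial of $f$ with $m\in K$ and $K$ maximal. Then $\Delta_Kf$ is a nonzero constant. Put $L=(K\cap B)+m$. By the definition of $D$, every member of $V_L\cap U_A$ is independent of $x_m$, so $L$ has type $B$. Since $K\setminus L\subseteq A$, the set $K$ also has type $B$. This contradicts (4).

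Form a graph on $Q_n$ from the $A$-steps and all edges with directions in $H$. The indicator function of any component lies in $U_A$. Hence each $(H\cup D)$-face lies in a single component. The coordinates in $B$ are constant on each component.

Distinct components do not cross. To see this, draw the $H$-faces as their pairwise disjoint convex hulls, and draw the $A$-steps as circular arcs. The components then become disjoint path-connected subsets of the disc.

Suppose two $(H\cup D)$-faces $F,F'$ cross. They must lie in one component $X$. We claim that $F\oplus k$ and $F'\oplus k$ also cross, for every $k\in B$. Each of these two faces lies in a component other than $X$, and hence in a single open arc between consecutive vertices of $X$. If the two arcs are the same, the claim follows from (1) applied to $F\cup F'$.

Suppose the arcs differ, and take alternating points $x,x'\in F$ and $y,y'\in F'$. Join $x$ to $x'$ by the chord to $x\oplus k$, then along its arc to $x'\oplus k$, and then by the chord to $x'$. Join $y$ to $y'$ in the same way. These are disjoint curves in the disc with alternating endpoints, which is impossible. The claim is proved.

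It follows that every common translate of $F$ and $F'$ in the directions of $B$ lies in one component. The two faces differ in some coordinate $i\in A\setminus D$. Translate them to an assignment of the coordinates in $B$ at which $i$ has no step. There $x_i$ is constant on each component, a contradiction. □

We can now describe an arbitrary folding.

**Theorem 1.** Every folding of $Q_n$, $n\ge3$, has a noncrossing set $H$ with $2\le|H|\le n-1$ and distinct edges $\alpha,\beta$ of $\Gamma$ with the following property. Each $H$-face consists of two blocks of consecutive vertices, which project onto the two paths of $\Gamma-\{\alpha,\beta\}$.

*Proof.* We first find a proper noncrossing set with at least two elements.

Start with $H=\emptyset$, and let $E$ and $O$ be the sets of even and odd directions. The steps of either parity form a perfect matching, and $\Delta_{[n]}$ annihilates every function that is constant on each edge of a perfect matching. Taking products, we see that *complementary nonempty sets have opposite types*.

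Let $d_1,d_2,\dots$ be the list of Proposition 3. We may assume $a=d_1\in E$. Put $E'=E\setminus\{a\}$. If $E'$ is empty, every edge of direction $a$ is a step and crosses no edge. Then $\{a,d_2\}$ is noncrossing.

Assume therefore that $E'\ne\emptyset$. We seek $b\in O$ such that $E'+b$ is not of type $O$.

*Case 1: $d_2\in E$.* The sets $E\setminus\{d_1\}$ and $E\setminus\{d_2\}$ have type $O$. Hence $O+d_1$ and $O+d_2$ have type $E$. This contradicts Proposition 4, so the case does not occur.

*Case 2: $d_2,d_3\in O$.* Proposition 4 with $K=E'$ shows that one of $d_2,d_3$ serves as $b$.

*Case 3: $d_2\in O$ and $d_3\in E$.* Put $b=d_2$ and $O'=O\setminus\{b\}$. Since $b$ dominates $a$, one of the facets $x_a=0$, $x_a=1$ contains no step of direction $b$. Thus $O'\neq\emptyset$, and the odd steps perfectly match each $O'$-face in that facet.

Consequently $\Delta_{O'}g=0$ for every $g\in U_O$ that is independent of $x_a$. So $O'+d_3$ has type $E$. Every member of $O'$ dominates $a$ and $d_3$, so $O'+a$ has type $O$ by Proposition 4. Its complement $E'+b$ has type $E$, as required.

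Now apply Proposition 5 with $H=\{a\}$, $A=O$ and $B=E'$. By (5) we have $b\in D$. The noncrossing set $\{a\}\cup D$ has at least two elements, and it is proper because it misses $E'$.

Next, let $H$ be a proper noncrossing set of largest size, so that $|H|\ge2$. Suppose that the directions in $C$ have at least three colours. Let the class $A$ consist of the first two colours to appear in the list of Proposition 3, and let $j,j'$ be the first directions of these colours. Then the set of directions $B$ is nonempty, and all its members dominate $j$ and $j'$. By Proposition 4 and (5), one of $j,j'$ belongs to $D$. Proposition 5 now gives a larger proper noncrossing set, a contradiction.

Hence there are distinct edges $\alpha,\beta$ of $\Gamma$ that include the colours of all directions in $C$. If $\{x,x^+\}$ projects to any other edge, the step leaving $x$ has its direction in $H$, and so it ends at $x^+$. This proves the assertion. □

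## 4. Application to linear complementarity problems.

### 4.1 A necessary condition.

**Theorem 2.** Every ordering realized by a P-matrix is, when read cyclically, a folding. In particular, this holds for the basis sequence of every full run on a P-matrix problem.

*Proof.* Let $q(t)$ parametrize the segment affinely, and suppose two edges of direction $i$ cross. We can name their ends so that there are $t_1<t_2<t_3<t_4$ with $q(t_1),\dots,q(t_4)$ interior to the cones of $u,\ v,\ u\oplus i,\ v\oplus i$, respectively.

Let $(w,z)(t)$ interpolate affinely between the solutions at $t_1$ and $t_3$. Let $(w',z')(t)$ do the same for $t_2$ and $t_4$. On $[t_2,t_3]$, both are nonnegative solutions of $w-Mz=q(t)$, and both are complementary at every index $j\ne i$. Therefore

$$w-w'=M(z-z'),\qquad (w_j-w_j')(z_j-z_j')\le0\quad(j\ne i).$$

The vertices $u$ and $v$ differ in some coordinate $j\ne i$, at which exactly one of $z_j,z_j'$ is positive. So $z\ne z'$. Since $M\in\mathrm P$, it follows that

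$$(w_i-w_i')(z_i-z_i')>0\qquad\text{throughout }[t_2,t_3].$$

At $t_2$ we have $w_i,z_i>0$ and $w_i'z_i'=0$, so both factors are positive. At $t_3$ the roles are exchanged, and both factors are negative. This contradicts continuity. □

**Remark 1.** All of Section 3 therefore applies to every full run on a P-matrix problem. By Proposition 1, the final basis contains exactly one column of $-M$. By Proposition 3, the indices fall into two classes that are pivoted on alternately. The fact that every second pivot in Murty's example has index $n$ [3, Proposition 1 and Theorem 1] is the case in which one class is $\{n\}$.

### 4.2 A sufficient condition.

The first lemma is the recursion behind Murty's example, as analysed in [3, Theorem 1], with a scaling that preserves definiteness.

**Lemma 1.** If a matrix in PD realizes an ordering, then some matrix in PD realizes its doubling.

*Proof.* Write the segment as $q+sr$, with $s$ decreasing from $1$ to $0$. Introduce a new index $0$ and put

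$$\hat M=\begin{pmatrix}\mu&0\\2r&M\end{pmatrix},\qquad \hat q(t)=\begin{pmatrix}\mu t\\q+tr\end{pmatrix}.$$

For large $\mu$ we have $\hat M\in\mathrm{PD}$. The solution of $(\hat q(t),\hat M)$ has $z_0=\max(0,-t)$, and its remaining variables solve $(q+|t|r,M)$. As $t$ decreases from $1$ to $-1$, the ordering is traversed first with $w_0>0$ and then in reverse with $z_0>0$. □

The second lemma supplies the shifts.

**Lemma 2.** If a matrix in PD realizes an ordering, then every cyclic shift of that ordering is realized by a matrix in PD.

*Proof.* For $n=1$, reverse the segment. For $n\ge2$, the segment meets the interiors of more than two cones, so it spans a two-dimensional subspace $\Pi$. The cones divide $\Pi$ into sectors, arranged in the given cyclic order, say counterclockwise.

Let $v_0,\dots,v_{N-1}$ be the shifted ordering, where $N=2^n$. After a principal pivot we may assume $v_0=0$. Choose $a>0$ in $\Pi$ and measure angles from $a$. Choose points $q_m\in\Pi$ interior to $\operatorname{cone}(v_m)$, with $q_0$ at a small angle $\delta>0$. For $\lambda>0$ put

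$$M'=M+\lambda aa^T,\qquad \Phi(q)=q-\lambda\,(a^Tz(q))\,a,$$

where $(w(q),z(q))$ solves $(q,M)$. Then $M'\in\mathrm{PD}$, and the same pair solves $(\Phi(q),M')$. In particular, $\Phi(q_m)$ is interior to the cone of $v_m$ for $M'$.

The map $\Phi:\Pi\to\Pi$ is continuous and positively homogeneous. It is injective, because solutions for $M'$ are unique. It is also the identity on the sector of $v_0$. Hence it preserves the cyclic order of rays.

For $m\ge1$ we have $a^Tz(q_m)>0$, so the angle of $\Phi(q_m)$ tends to $\pi$ as $\lambda\to\infty$. For large $\lambda$, the angles of $q_0,\Phi(q_1),\dots,\Phi(q_{N-1})$ therefore increase within $[\delta,\delta+\pi)$. The segment from $q_0$ to $\Phi(q_{N-1})$ meets their rays in order. □

Start from $M=(1)$, apply the two lemmas alternately, and permute indices as needed. With the scaling of Section 2, this proves

**Theorem 3.** Every simple folding, read from the vertex $0$, is the basis sequence of a full run with covering vector $e$ on some problem $(q,M)$ with $M\in\mathrm{PD}$.

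**Remark 2.** The rank-one change of Lemma 2, applied to Murty's matrix of order three, leads to the P-matrix example

$$M=\begin{pmatrix}5&4&4\\6&5&4\\6&6&5\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-6\\-8\end{pmatrix},\qquad d=\begin{pmatrix}1\\5\\7\end{pmatrix}.$$

The pivots have indices $1,3,2,3,1,3,2$ and occur at $\theta=2,\frac{28}{29},\frac{26}{27},\frac{16}{17},\frac{14}{15},\frac45,\frac23$. Every index is used at least twice, so this is not a relabelling of the Gray sequence $3,2,3,1,3,2,3$. On the other hand, Remark 1 excludes the hamiltonian path with indices $1,2,1,3,2,1,2$.

## 5. The number of achievable pivot sequences.

Let $\ell_n^{\rm P}$ and $\ell_n^{\rm PD}$ be the numbers of pivot sequences of full runs of order $n$ with matrices in the indicated classes. Let $\varphi_n$ be the number of foldings of $Q_n$. Put

$$W_n=n!\,2^{n(n-1)/2},\qquad\text{so that}\quad W_n=n2^{n-1}W_{n-1}.$$

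**Theorem 4.** The ratios $\ell_n^{\rm PD}/W_n$, $\ell_n^{\rm P}/W_n$ and $\varphi_n/W_n$ converge, and their limits satisfy

$$\tfrac5{32}\le\kappa_{\rm PD}\le\kappa_{\rm P}\le\kappa_{\rm F}<\infty.$$

In each of the three families, the proportion without a reflecting direction is $O(n2^{-n})$. For $n=1,2,3,4$ the three families coincide, and they have $1,2,12,288$ members, respectively.

*Proof.* Let $s_n$ be the number of simple foldings. Theorems 2 and 3 give

$$s_n\le\ell_n^{\rm PD}\le\ell_n^{\rm P}\le\varphi_n.\tag{7}$$

*The lower bound.* Clearly $s_1=1$ and $s_2=2$. Let $n\geq3$. By doubling, there are $n2^{n-1}s_{n-1}$ pairs consisting of a simple folding and one of its reflecting directions.

No folding has three reflecting directions, since those three coordinates would have to show eight patterns while changing only six times. A simple folding with two given reflecting directions consists of four arcs. By (1), it is specified by one of two cyclic arrangements of the arcs and by the list on one arc. That list is any simple folding of $Q_{n-2}$, read from any starting point. Hence

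$$s_n=n2^{n-1}s_{n-1}-n(n-1)2^{n-2}s_{n-2}.$$

This gives $s_3=12$ and $s_4=288$. The ratios $t_n=s_n/W_n$ satisfy $t_n=t_{n-1}-2^{1-n}t_{n-2}$, with $t_3=1/4$ and $t_4=3/16$. They decrease, and so

$$t_n\ge\frac3{16}-\frac14\sum_{m\ge5}2^{1-m}=\frac5{32}.\tag{8}$$

*Foldings without a reflecting direction.* Let $\psi_n$ be their number, so that $\psi_1=\psi_2=0$. For such a folding with $n\ge3$, take $H,\alpha,\beta$ from Theorem 1. Put $h=|H|$ and $c=n-h$.

Each block of Theorem 1 contains exactly one vertex of the $(c+1)$-dimensional face $G=\alpha\times\{0,1\}^C$. Thus the folding on $G$ determines the cyclic order of the blocks. By (2), the folding on the $H$-face through $0$ determines the order within every block.

We claim that $c\ge3$. A direction in $C$ that is reflecting in $G$ is reflecting in the whole folding, because its coordinate is constant on each block. Both directions of a square are reflecting. Every hamiltonian cycle of the $3$-cube is a Gray cycle up to symmetry, and so it also has two reflecting directions. Only one direction of $G$ lies outside $C$, and the claim follows. Therefore

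$$\psi_n\le\sum_{h=2}^{n-3}\binom nh4^h\,\varphi_h\,\varphi_{n-h+1}.\tag{9}$$

In particular $\psi_n=0$ for $n\le4$. All foldings of these dimensions are thus simple, and (7) gives the last assertion of the theorem.

*The upper bound.* Put $u_n=\varphi_n/W_n$. At most $n2^{n-1}\varphi_{n-1}$ foldings have a reflecting direction. Substituting $r=h-1$ and $s=c-2$ in (9), we obtain

$$u_n\le u_{n-1}+\frac{\psi_n}{W_n},\qquad \frac{\psi_n}{W_n}\le\sum_{\substack{r,s\ge1\\r+s=n-3}}\varepsilon_{rs}\,u_{r+1}u_{s+3},\qquad \varepsilon_{rs}=4(s+3)2^{-rs}.\tag{10}$$

For fixed $n$ we have $\sum\varepsilon_{rs}=O(n2^{-n})$. Indeed, $rs=n-4$ in the extreme terms, and $rs\ge2(n-5)$ in all the others.

Choose $n_0$ such that this sum is at most $1/2$ for $n>n_0$. Choose $\rho\ge2$ such that $u_n\le\rho^{n-1}$ for $n\le n_0$. Induction in (10) gives $u_n\le\rho^{n-1}$ for all $n$.

Now let $\bar u_n=\max_{m\le n}u_m$. In each product in (10), bound the factor with the smaller index by this estimate and the other factor by $\bar u_{n-1}$. This yields

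$$\bar u_n\le(1+\eta_n)\,\bar u_{n-1},\qquad \eta_n=\sum_{\substack{r,s\ge1\\r+s=n-3}}\varepsilon_{rs}\,\rho^{\min(r,s)+2}.$$

Since $rs\ge\min(r,s)(n-3)/2$, we have $\eta_n=O(n^22^{-n/2})$. The product $\prod(1+\eta_n)$ converges, so $u_n$ is bounded. Returning to (10), we find

$$\psi_n/W_n=O(n2^{-n}).\tag{11}$$

Together with (7) and (8), this proves the assertion about proportions.

*Convergence.* Let $\ell_n$ stand for either $\ell_n^{\rm P}$ or $\ell_n^{\rm PD}$. Consider a full run with a reflecting direction $k$. The facet $x_k=1$ is an interval of its basis sequence. By (1), the ordering of this facet and the index $k$ determine the whole sequence.

The ordering of the facet is realized in the same matrix class: pivot on $k$, delete row and column $k$, and project the segment. By principal pivoting, that class realizes exactly $2^{n-1}\ell_{n-1}$ orderings of $Q_{n-1}$. Hence

$$\frac{\ell_n}{W_n}\le\frac{\ell_{n-1}}{W_{n-1}}+\frac{\psi_n}{W_n}.$$

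By this inequality, (10) and (11), each of the three ratios is a nonnegative sequence whose positive increments have a finite sum. Each therefore converges to a finite limit. The inequalities between the limits follow from (7) and (8). □

## 6. Some connections with other literature.

Lunnon [10] introduced multi-dimensional map foldings and counted small cases. The number of ways to fold the $n$-dimensional $2\times\cdots\times2$ map is $2^n\varphi_n$, sequence A001417 in the On-Line Encyclopedia of Integer Sequences. Theorem 4 shows that it is asymptotic to $\kappa_{\rm F}\,n!\,2^{n(n+1)/2}$. We know of no earlier asymptotic formula for it.

Foniok, Gärtner, Klaus and Sprecher [6] proved that P-matrix problems induce $2^{\Theta(n^3)}$ orientations of the cube. Their upper bound counts sign patterns of polynomials in the data. The smaller exponent for full runs comes from the rigidity expressed in Theorem 1. Klaus and Miyata [8] enumerated these orientations for $n=4$. Aoshima et al. [2] studied hamiltonian paths of history-based pivot rules on abstract cube orientations. The doubling in Lemma 1 is akin to the deformed products of Amenta and Ziegler [1], which include the Klee–Minty cubes.

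Two questions are left open here. The first is whether every folding is realized by a P-matrix. The second is how many are realized by symmetric P-matrices, the class of Fathi's example. Our construction does not preserve symmetry, and Gao, Gärtner and Lamperski [7] have shown that symmetry imposes further restrictions on cube orientations.
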